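\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{Fully Distributed Protocols from Robust Graph-Dependent Designs, without Additional Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a protocol designed with global information about a multi-agent network can be replaced by a fully distributed one. We show that this is possible for every countable family of designs that tolerate late starts of the agents, with gains from a countable list. Such tolerance follows from finite-gain stability, and from input-to-state stability with countably many comparison functions. Each agent steps through the designs according to a cost computed from its own signals and a common clock. The agents exchange no additional messages, need not agree on a design, and switch finitely often. If the designs differ from agent to agent, distinct labels or private random numbers are used. As a consequence, a single local controller, given no model information except its own input and output dimensions, gives exponential convergence in every linear time-invariant network that any well-posed decentralized controller can stabilize. An explicit event-triggered consensus protocol for directed graphs with a spanning tree is also derived. Examples show that neither robustness nor symmetry breaking can be omitted.
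\end{abstract}

\section{Introduction}

A cooperative control protocol is run locally, but its design usually involves global quantities, such as the number of agents or the eigenvalues of the Laplacian matrix. A protocol that needs none of them is called fully distributed. Cheng and Li \cite{CL} obtained fully distributed event-triggered protocols for linear agents on undirected graphs by placing integrals of local errors in both the control laws and the triggering functions. They also noted that the obvious alternative, estimating the global quantities while the protocol runs, lacks a convergence guarantee.

Global information has mostly been removed one setting at a time. Adaptive protocols are available for undirected graphs \cite{LRLX}, directed graphs \cite{LWDR}, output feedback \cite{Lv}, event-triggered communication on directed graphs \cite{LSTK,CLLD}, and stochastic agents \cite{Hou}. Each has its own adaptive law and Lyapunov analysis, and each exploits a structure in which large gains are harmless. The recent design in \cite{SSN}, when no controller states are exchanged, assumes minimum-phase agents of relative degree one. For unknown linear systems, local adaptive gains are known to work when the input matrix is an H-matrix with positive diagonal \cite{Sun}. These results leave a general question unanswered: if a task can be accomplished with global information, when can it be accomplished without it?

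For a single controller that sees all signals, a classical answer is due to M{\aa}rtensson \cite{Mar}; see also \cite{FB}. One runs through a list of candidate controllers as the accumulated signal energy grows, and the search stops at a suitable candidate or earlier. In a network, however, no agent knows the total energy. Local searches advance at different speeds, and an agent whose signals are small may keep a wrong candidate forever. On a directed graph the others may be unable to tell it so. The decentralized switching schemes in \cite{AD1,AD2} concern finite families of known models. General methods for dispensing with global knowledge exist for local graph algorithms \cite{KSV} and repeated games \cite{FY}, where no dynamics carry the effect of a failed trial forward.

In this paper, we show that the local searches do not have to be coordinated. Whatever an agent does before it reaches a suitable candidate can be regarded as a perturbation of that candidate. The size of this perturbation is bounded by the agent's own cost, however long the agent takes. Thus, if all agents use the same cost thresholds, a robust candidate is a barrier that none of them can pass. The list of candidates is M{\aa}rtensson's idea, and treating a controller mismatch as an injected signal is a standard device \cite{Morse}. To our knowledge, the barrier property of uncoordinated searches is new, as are its following consequences.

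First, any countable family of designs that tolerate late starts, with gains from a countable list, can be merged into one protocol without additional messages (Theorem~\ref{main}). Linear gains are retained up to an arbitrarily slowly growing factor (Theorem~\ref{gain}). Nonlinear input-to-state stable designs with countably many comparison functions are covered (Theorem~\ref{iss}). Second, for linear time-invariant networks, knowledge of the graph, the size, the order, and the dynamics is unnecessary. Given a common clock and either distinct labels or private random numbers, one local controller gives convergence whenever any well-posed decentralized controller can (Theorem~\ref{linear}). These are results on what is achievable, and the transients of the general constructions can be very large.

Section~\ref{s2} formulates the problem. Section~\ref{s3} treats general networks. Section~\ref{s4} treats linear networks, including the event-triggered setting of \cite{CL}. Section~\ref{s5} gives counterexamples that delimit the results, and Section~\ref{s6} concludes.

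\section{Problem Statement and Motivations}\label{s2}

Time is either continuous, $t\in[0,\infty)$, or discrete, $t\in\{0,1,\dots\}$. In discrete time, integrals denote sums, with $\int_a^b$ extending over $a\le s<b$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L_2$ norm on the interval under consideration, and $\mathbf 1_I$ for the indicator function of an interval $I$.

Agent $i$ has an \emph{observation} $y_i$, which contains everything it senses or receives, and an \emph{action} $u_i$, which contains its control input and everything it transmits. Its \emph{record} is $z_i=(y_i,u_i)$. A \emph{network} consists of finitely many agents $i=1,\dots,N$ and a map that determines the observations at time $t$ from the actions before $t$. The dynamics, the graph, the delays, the initial state, and the disturbances are all part of this map. A \emph{trajectory} is a collection of records that is consistent with the map on an initial time interval, which may include its right endpoint.

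A \emph{local protocol}, started at a time $s$, determines $u_i(t)$ for $t\ge s$ from $s$, $t$, the agent's observations up to $t$, and its actions before $t$. In particular, the agents share a clock. An \emph{assignment} gives a local protocol to each agent. It is \emph{homogeneous} if all agents get the same one.

The control objective is described by a \emph{cost}. This is a rule that associates with each record a nonnegative, nondecreasing, right-continuous function $c_i(t)$ depending only on the record on $[0,t]$. The objective is to keep all costs bounded. The basic example, which resembles the adaptive law of \cite{CL}, is
\begin{equation}\label{l2}
c_i(t)=\int_{[0,t]}|z_i(s)|^2\,ds .
\end{equation}

We need only the following form of robustness.

\begin{definition}\label{tol}
Let $\gamma$ be a nondecreasing function. An assignment is \emph{$\gamma$-tolerant} on a network if there is $r_0\ge1$ such that the following holds for every $r\ge r_0$. Consider any trajectory and any times $s_i\in[0,\infty]$ such that, for each $i$,
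\begin{itemize}
\item $c_i(t)\le r$ for $t<s_i$, and
\item for $t\ge s_i$, agent $i$ follows its assigned protocol, started at $s_i$.
\end{itemize}
Then $c_i(t)\le\gamma(r)$ for all $i$ along the whole trajectory.
\end{definition}

Thus agents may start late, or never, provided that they incur a limited cost beforehand. The number $r_0$ accounts for the initial state and the disturbances. It will not be known to the agents.

\begin{lemma}\label{finite}
Let $\pi_1,\dots,\pi_N$ be causal operators with $\pi_i(0)=0$. Suppose that there are $g,\rho\ge0$ such that every trajectory with $u_i=\pi_i(y_i+d_i)+v_i$ satisfies
\[
\|z\|\le g\big(\rho+\|(d,v)\|\big).
\]
Start $\pi_i$ at time $s$ by replacing the observations before $s$ by zero. Then the assignment is $\gamma$-tolerant for the cost \eqref{l2}, with $\gamma(r)=2g^2(N+1)r$ and $r_0=1+\rho^2$.
\end{lemma}

\begin{IEEEproof}
A trajectory as in Definition~\ref{tol} has the stated form with $d_i=-\mathbf 1_{[0,s_i)}y_i$ and $v_i=\mathbf 1_{[0,s_i)}u_i$. Hence $\|(d,v)\|^2\le Nr$ and $\|z\|^2\le2g^2(\rho^2+Nr)$.
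\end{IEEEproof}

A designer who has global information chooses a suitable assignment for the network at hand. The problem addressed here is to achieve the objective with one protocol that is independent of the network, and that sends only the messages that the original designs would send.

\section{Fully Distributed Protocols for General Networks}\label{s3}

\subsection{Protocols Based on Local Costs}

The available designs are described as follows.

\begin{assumption}\label{lib}
A cost, a sequence of local protocols $\pi_1,\pi_2,\dots$ (the \emph{library}), and a sequence of nondecreasing functions $\gamma_1,\gamma_2,\dots$ are given. On the network, some assignment $(\pi_{\theta_1},\dots,\pi_{\theta_N})$ is $\gamma_j$-tolerant for some $j$.
\end{assumption}

The agents know none of $N$, $j$, and $\theta_1,\dots,\theta_N$. The choice $\gamma_j(r)=jr$ covers all linear gains, and hence all networks on which some assignment from the library satisfies Lemma~\ref{finite}.

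Let $\ell(k)$ be one plus the exponent of $2$ in the integer $k\ge1$. The value $\ell(k)=\theta$ occurs once in every $2^\theta$ consecutive integers.

\begin{algorithm}\label{alg}
The protocol is constructed in three steps.

1) Choose thresholds $1\le R_1<R_2<\cdots$ tending to infinity such that, for each $j$, $R_{k+1}>\gamma_j(R_k)$ for all large $k$. One choice is $R_{k+1}=1+R_k+\max_{j\le k}\gamma_j(R_k)$. For linear gains, $R_k=k!$ suffices.

2) Give agent $i$ a schedule $\sigma_i(1),\sigma_i(2),\dots$ of one of the following types.
\begin{itemize}
\item \emph{Common:} $\sigma_i(k)=\ell(k)$.
\item \emph{Labeled:} the agents have arbitrary distinct positive integer labels $a_i$. Fix an enumeration of all finite sequences of positive integers. Let $\sigma_i(k)$ be entry $a_i$ of sequence number $\ell(k)$, or $1$ if that sequence is too short.
\item \emph{Random:} the $\sigma_i(k)$ are independent, and each equals $\theta$ with probability $2^{-\theta}$.
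\end{itemize}

3) Agent $i$ begins at level $1$. On entering level $k$, it starts $\pi_{\sigma_i(k)}$. It enters level $k+1$ at the first time at which its cost, evaluated with the action proposed by the running protocol, is at least $R_{k+1}$. That proposed action is then discarded. Several levels may be passed at one instant.
\end{algorithm}

All of our positive results rest on the next lemma. It holds for any increasing thresholds and any schedules in step 3).

\begin{lemma}\label{barrier}
Suppose that, for some level $k$, the assignment $(\pi_{\sigma_1(k)},\dots,\pi_{\sigma_N(k)})$ is $\gamma$-tolerant on the network, and that
\begin{equation}\label{bar}
R_k\ge r_0,\qquad \gamma(R_k)<R_{k+1}.
\end{equation}
Then no agent enters level $k+1$, and all costs are at most $\gamma(R_k)$. This remains true if agents begin step 3) late or never, provided that their costs are at most $R_k$ until they begin.
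\end{lemma}

\begin{IEEEproof}
Let $s_i\in[0,\infty]$ be the time at which agent $i$ enters level $k$. At a time $t<s_i$, either the agent has not begun, or its action has been accepted at some level $l<k$, in which case $c_i(t)<R_{l+1}$. In both cases,
\begin{equation}\label{before}
c_i(t)\le R_k,\qquad t<s_i .
\end{equation}

Suppose that some agent enters level $k+1$, and let $t^*$ be the earliest time at which this happens. Keep the records before $t^*$. At $t^*$, let every agent take the action that it would take if level $k$ were the last level. The observations at $t^*$ do not depend on these actions, so we obtain a trajectory on $[0,t^*]$.

Along this trajectory, \eqref{before} holds and agent $i$ follows $\pi_{\sigma_i(k)}$ from $s_i$ on. Definition~\ref{tol} with $r=R_k$ gives $c_i(t^*)\le\gamma(R_k)<R_{k+1}$ for all $i$. But for an agent that enters level $k+1$ at $t^*$, this is the cost that was found in step 3) to be at least $R_{k+1}$, a contradiction.

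Hence level $k+1$ is never entered. Definition~\ref{tol} now applies to the actual trajectory and gives the bound on the costs.
\end{IEEEproof}

\begin{theorem}\label{main}
Suppose that Assumption~\ref{lib} holds. Along every trajectory generated by Algorithm~\ref{alg}, all costs are bounded and each agent changes level finitely often, in each of the following cases:
\begin{enumerate}
\item[(i)] the labeled schedules are used;
\item[(ii)] the random schedules are used, outside an event of probability zero that is the same for all networks on the given agents;
\item[(iii)] the common schedule is used, and the assignment in Assumption~\ref{lib} is homogeneous.
\end{enumerate}
In case (iii), the constructed protocol is itself $\Gamma$-tolerant, with a function $\Gamma$ that does not depend on the network.
\end{theorem}

\begin{IEEEproof}
Call a level $k$ \emph{suitable} if $\sigma_i(k)=\theta_i$ for all $i$. In case (iii), suitable levels recur periodically. The same is true in case (i), because some finite sequence has the entry $\theta_i$ in position $a_i$ for every $i$.

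In case (ii), a given tuple $(\theta_1,\dots,\theta_N)$ is drawn at each level independently with a fixed positive probability. It is therefore drawn infinitely often almost surely. There are countably many tuples, so one event of probability one serves them all.

In every case there are infinitely many suitable levels. By step 1), all large $k$ satisfy \eqref{bar} with $\gamma=\gamma_j$. The first assertion follows from Lemma~\ref{barrier}.

For the last assertion, let $\kappa(r)$ be the least $k$ with $R_k\ge r$, and put $\Gamma(r)=R_{2\kappa(r)+1}$. For all large $r$, the interval $[\kappa(r),2\kappa(r)]$ contains a suitable level $k$ satisfying \eqref{bar}. If the agents begin late with costs at most $r\le R_k$, then Lemma~\ref{barrier} bounds all costs by $R_{k+1}\le\Gamma(r)$.
\end{IEEEproof}

In discrete time, the proof also shows that step 3) terminates at every instant, so that the trajectory exists for all time. In continuous time, we verify global existence in each application below.

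For a fixed cost, call a class of networks \emph{solvable} if there are one local protocol and one function $\gamma$ such that this protocol, used by all agents, is $\gamma$-tolerant on every member. Case (iii) gives the following statement.

\begin{corollary}\label{union}
A countable union of solvable classes is solvable. In particular, a class of networks on finite unweighted graphs is solvable if and only if its restriction to each single graph is solvable.
\end{corollary}

\begin{remark}
Levels and costs are never transmitted, and no connectivity is required beyond what the original designs need. Input bounds and message formats that all protocols of the library respect are inherited. If each of these protocols enforces a positive inter-event time, then the inter-event times remain bounded away from zero, since only finitely many protocols are started. The agents may end at different levels, and their final protocols need not form a suitable assignment.
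\end{remark}

The next result bounds the loss of performance for linear gains.

\begin{theorem}\label{gain}
Let $\phi:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Use Algorithm~\ref{alg} with $R_1=1$ and $R_{k+1}=(2+\ln\phi(k/2))R_k$. Suppose that Assumption~\ref{lib} holds with a gain $\gamma(r)=gr$. Then, in cases (i) and (iii) of Theorem~\ref{main},
\[
c_i(t)\le C\,r_0\,\phi(r_0),
\]
where $C$ depends only on $g$, $\phi$, the assignment, and the labels.
\end{theorem}

\begin{IEEEproof}
Let $q$ be a period with which suitable levels recur, and let $\kappa=\kappa(r_0)$. First assume that $r_0$ is so large that $\kappa\ge q+2$ and $2+\ln\phi(\kappa/2)>g$. There is a suitable level $k$ with $\kappa\le k<\kappa+q$, and it satisfies \eqref{bar}. Since $\kappa-1\le R_{\kappa-1}<r_0$, we have $k\le2(\kappa-1)\le2r_0$. Lemma~\ref{barrier} gives
\[
c_i(t)<R_{k+1}\le r_0\big(2+\ln\phi(r_0)\big)^{q+1}\le C\,r_0\,\phi(r_0).
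\]
Smaller values of $r_0\ge1$ are covered by increasing $C$, because $r_0$ may always be enlarged in Definition~\ref{tol}.
\end{IEEEproof}

\begin{remark}
When the global information is an upper bound on the size, no enumeration is needed. Suppose that the design for the bound $n$ is tolerant with $\gamma(r)=n^pr$ whenever $N\le n$, with $r_0$ independent of $n$. Use the design for $n_k=2^{2^k}$ at level $k$, and take $R_k=n_k^{p+1}$. Lemma~\ref{barrier} applies at the first level with $n_k\ge N$ and $R_k\ge r_0$. For $N\ge2$, it gives $c_i\le n_k^{2p+1}\le\max\{N^{4p+2},r_0^4\}$. Polynomial performance bounds thus remain polynomial.
\end{remark}

\subsection{Nonlinear Input-to-State Stable Designs}

In this subsection, the cost is constructed from the designs. Consider networks
\begin{equation}\label{nl}
\dot x=f(t,x,u_1,\dots,u_N),\qquad y_i=g_i(t,x),
\end{equation}
where $f$ and $g_i$ are locally Lipschitz in $(x,u)$, and piecewise continuous and right-continuous in $t$. Let $|x|_\Omega$ be the distance from $x$ to a target set $\Omega$, such as the consensus set. The library consists of the protocols
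\begin{equation}\label{nlc}
\dot\eta_i=a_\theta(\eta_i,y_i),\qquad u_i=b_\theta(\eta_i,y_i),\qquad\theta=1,2,\dots,
\end{equation}
started with $\eta_i=0$. The maps $a_\theta$ and $b_\theta$ are locally Lipschitz and vanish at the origin. Static protocols are allowed. Controller states that neighbors can observe are counted as part of $x$. We assume input-to-state stability in the sense of \cite{Sontag}.

\begin{assumption}\label{aiss}
Sequences of functions $\alpha_j\in\mathcal K_\infty$ and $\beta_j\in\mathcal{KL}$ are given. For the network \eqref{nl}, there are an index $j$ and an assignment $\theta_1,\dots,\theta_N$ with the following properties. First, $|y_i|\le\alpha_j(|x|_\Omega)$. Second, if bounded measurable errors $d_i$ and $v_i$ are added to the two right-hand sides in \eqref{nlc}, then the closed-loop solutions exist for all time and satisfy
\begin{equation}\label{est}
\omega(t)\le\beta_j(\omega(s),t-s)+\alpha_j\Big(\sup_{[s,t]}\max_i|(d_i,v_i)|\Big)
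\end{equation}
for $0\le s\le t$, where $\omega=|x|_\Omega+|\eta|$.
\end{assumption}

The requirement that the comparison functions come from a countable list is no restriction when there are countably many models \eqref{nl}. This is the case for a fixed agent model on all finite unweighted graphs.

\begin{theorem}\label{iss}
There is a cost, depending only on the library and the sequences $\alpha_j,\beta_j$, with the following property. For every network satisfying Assumption~\ref{aiss} and every initial state, Algorithm~\ref{alg} with $R_k=3k$ gives a solution on $[0,\infty)$ with finitely many changes of level, $|x(t)|_\Omega\to0$, and $u_i(t)\to0$. This holds in each of the cases (i)--(iii) of Theorem~\ref{main}.
\end{theorem}

\begin{IEEEproof}
Include the state of the running protocol in the record $z_i$. By continuity, for each $m$ we can choose $\bar\alpha_m\in\mathcal K_\infty$ and $\bar\beta_m\in\mathcal{KL}$ such that, for all $j,\theta\le m$, we have $\bar\alpha_m\ge\alpha_j$, $\bar\beta_m\ge\beta_j$, and
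\begin{align}
|(a_\theta(0,y),\,u-b_\theta(0,y))|&\le\bar\alpha_m(|(y,u)|),\label{a1}\\
|(y,\,\eta,\,b_\theta(\eta,y))|&\le\bar\alpha_m(\omega),\label{a2}
\end{align}
the latter whenever $|y|\le\alpha_j(\omega)$ and $|\eta|\le\omega$. Starting from $E_1(t)=e^{-t}$, define
\begin{align*}
F_m(t)&=\bar\alpha_m(\bar\alpha_m(E_m(t))),\\
W_m(t)&=\bar\beta_m\big(\bar\beta_m(m,0)+F_m(0),\,t/2\big)+F_m(t/2),\\
E_{m+1}(t)&=2E_m(t)+\bar\alpha_m(W_m(t)).
\end{align*}
These functions are positive, continuous, and nonincreasing, and they tend to zero. Take the cost
\[
c_i(t)=\min\{m:\ |z_i(s)|<E_m(s)\text{ for all }s\le t\}.
\]

We claim that the assignment in Assumption~\ref{aiss} is tolerant with $\gamma(r)=r+2$ and $r_0=\max\{j,\theta_1,\dots,\theta_N,|x(0)|_\Omega\}$. Consider a trajectory as in Definition~\ref{tol}, and let $m=\lceil r\rceil$. Extend the state of the assigned protocol by $\eta_i=0$ for $t<s_i$. The trajectory then solves the perturbed closed loop with
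\[
d_i=-a_{\theta_i}(0,y_i),\qquad v_i=u_i-b_{\theta_i}(0,y_i)
\]
for $t<s_i$, and with $d_i=0$, $v_i=0$ afterwards. By \eqref{a1}, these errors are at most $\bar\alpha_m(E_m(t))$. Applying \eqref{est} on $[0,t/2]$ and then on $[t/2,t]$ gives
\begin{equation}\label{om}
\omega(t)\le W_m(t).
\end{equation}
For $t<s_i$ we have $|z_i|<E_m$. For $t\ge s_i$, \eqref{a2} gives $|z_i|\le\bar\alpha_m(W_m)$. Hence $|z_i|<E_{m+1}$ throughout, and $c_i\le m+1\le r+2$, as claimed.

As in the proof of Theorem~\ref{main}, Lemma~\ref{barrier} applies at some suitable level $k$. The actual trajectory therefore satisfies the estimates above with $m=3k$. On a finite interval, $x$ is bounded because it belongs to a solution of the perturbed closed loop with bounded errors. The states of the running protocols are bounded because they belong to the records. Since there are finitely many changes of level, the solution exists for all time. Convergence follows from \eqref{om} and $|z_i|<E_{m+1}$.
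\end{IEEEproof}

\section{Fully Distributed Protocols for Linear Networks}\label{s4}

\subsection{Networks with Unknown Dynamics}

For linear networks, robustness need not be assumed. Consider
\begin{equation}\label{lin}
\dot x=Ax+\sum_{i=1}^NB_iu_i,\qquad y_i=C_ix,\qquad x\in\mathbf R^n,
\end{equation}
where $\dot x$ stands for $x(t+1)$ in discrete time. Agent $i$ knows the dimensions of $u_i$ and $y_i$, but not $N$, $n$, or any of the matrices. Let $\Phi(t)$ denote $e^{At}$ or $A^t$, and let $\mathcal R_j$ be the reachable subspace of $(A,B_j)$.

Write $j\to i$ if $C_i\mathcal R_j\ne\{0\}$, that is, if $u_j$ can affect $y_i$. A set $S$ of agents, possibly empty, is \emph{closed} if $j\to i$ and $i\in S$ imply $j\in S$. The relevant condition is the following.
\begin{itemize}
\item[(D)] For every closed set $S$, every free motion $\Phi(t)x_0$ with $C_i\Phi(t)x_0\equiv0$ for all $i\in S$ tends to zero modulo $\sum_{j\notin S}\mathcal R_j$.
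\end{itemize}

Our library consists of periodic linear protocols. For an integer $T\ge1$ and a matrix-valued kernel $H$ on $[0,T)^2$, set
\begin{equation}\label{ker}
u_i(mT+t)=\int_0^{\lfloor t\rfloor}H(t,s)\,y_i(mT+s)\,ds
\end{equation}
for $0\le t<T$ and $m=0,1,\dots$. Observations made before the protocol is started are replaced by zero. If all agents use protocols \eqref{ker} with the same $T$ from time zero, then $x((m+1)T)=Mx(mT)$ for a matrix $M$, called the \emph{period map}.

\begin{algorithm}\label{alg2}
Apply Algorithm~\ref{alg} with labeled or random schedules and the following choices.

1) The library of an agent lists all protocols \eqref{ker} of its dimensions whose kernels have rational entries and, in continuous time, are constant on the squares of some dyadic grid.

2) The thresholds are $R_k=k!$.

3) The cost is the solution of
\begin{equation}\label{expc}
c_i(t)=1+\int_{[0,t]}e^{s/c_i(s)}|z_i(s)|^2\,ds .
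\end{equation}
\end{algorithm}

In continuous time, \eqref{expc} is the scalar adaptive law $\dot c_i=e^{t/c_i}|z_i|^2$. In discrete time, it has a unique solution at each step, since the right-hand side is nonincreasing in $c_i(t)$.

\begin{lemma}\label{periodic}
If (D) holds, then some assignment from this library has a period map with spectral radius less than one.
\end{lemma}

\begin{IEEEproof}
Number the strongly connected components $V_1,\dots,V_q$ of the relation $\to$ so that no arrow leads from a later component to an earlier one. Define the $A$-invariant subspaces
\[
\mathcal X_0=\mathbf R^n,\qquad \mathcal X_l=\sum_{j\in V_l\cup\dots\cup V_q}\mathcal R_j,\qquad \mathcal X_{q+1}=\{0\}.
\]
Consider any protocols \eqref{ker} with a common $T$. If $x(0)\in\mathcal X_l$, then the agents in $V_1,\dots,V_{l-1}$ observe zero and apply zero. Hence $\mathcal X_l$ is invariant under $M$. On $\mathcal X_0/\mathcal X_1$, the matrix $M$ acts as $\Phi(T)$, which is stable by (D) with $S=\emptyset$.

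For $l\ge1$, the action of $M$ on $\mathcal X_l/\mathcal X_{l+1}$ is the period map of the subsystem induced on this space, with the inputs and outputs of $V_l$. This subsystem is reachable and has the same arrows within $V_l$. It is detectable by (D) with $S=V_1\cup\dots\cup V_l$. It suffices to stabilize each such subsystem, for which we keep the notation of \eqref{lin}.

Divide time into phases of length $n$. In a \emph{quiet} phase all inputs are zero. If such a phase starts at the state $\xi$, then agent $i$ can compute $W_i\xi$ linearly from its observations, where
\[
W_i=\int_0^n\Phi(s)^\top C_i^\top C_i\Phi(s)\,ds .
\]
The kernel of $W_i$ is the unobservable subspace of $(A,C_i)$, which is invariant. Thus $W_i\xi$ also determines $W_i\Phi(2n)\xi$ linearly.

Suppose that $j\to i$. Choose $\zeta\in\mathcal R_j$ with $W_i\zeta\ne0$, and an input of agent $j$ that steers $0$ to $\zeta$ in one phase. To convey a number $p$, agent $j$ applies $p$ times this input between two quiet phases, while the other inputs are zero. Agent $i$ obtains $W_i\xi$ and $W_i(\Phi(2n)\xi+p\zeta)$, from which it recovers $p$ linearly.

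Begin the period with a quiet phase. By strong connectivity, finitely many of the operations just described convey all vectors $W_ix(0)$ to all agents of $V_l$. Each of them then knows the orthogonal projection $\hat x$ of $x(0)$ onto the range of $\sum_iW_i$. The difference $x(0)-\hat x$ is unobservable from $V_l$. All inputs applied so far are linear functions of $\hat x$, because $W_ix(0)=W_i\hat x$. The state is therefore $\Phi(t)(x(0)-\hat x)$ plus a linear function of $\hat x$.

By reachability, the agents can jointly cancel the second part in one more phase, after which they apply zero. By detectability, the first part tends to zero. The period map of the subsystem is thus a contraction for all large $T$, and we take the same $T$ for all components. In each phase the inputs depend linearly on observations from earlier phases, so these protocols have the form \eqref{ker} with bounded kernels.

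Finally, over one period the closed loop is $u=\mathbf H(\mathcal Ox(0)+\mathcal Pu)$. Here $\mathbf H$ is the block-diagonal operator given by the kernels, and $\mathcal O$ and $\mathcal P$ are the free and forced output maps of \eqref{lin}. The operator $\mathbf H\mathcal P$ is nilpotent of order at most $T$, because of the upper limit in \eqref{ker}. Hence $M$ depends continuously on the kernels in $L_2$. The kernels of the library are dense, which completes the proof.
\end{IEEEproof}

We call deterministic local protocols \emph{well-posed} if the loop that any subset of them closes with a system of the form \eqref{lin} has at most one solution from each initial state. In discrete time, this is always so.

\begin{theorem}\label{linear}
For the network \eqref{lin}, in continuous or discrete time, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Some well-posed local protocols give $x(t)\to0$ from every initial state. They may be nonlinear, time-varying, and designed with knowledge of all the matrices.
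\item[(ii)] Condition (D) holds.
\item[(iii)] From every initial state, Algorithm~\ref{alg2} with labeled schedules makes $x(t)$ tend to zero exponentially, with finitely many changes of level.
\end{enumerate}
If they hold, the conclusion of (iii) also holds with probability one for random schedules. The exponential rate may depend on the initial state and the schedules.
\end{theorem}

\begin{IEEEproof}
(i)$\Rightarrow$(ii). Let $S$ be closed and put $\mathcal R=\sum_{j\notin S}\mathcal R_j$. The state modulo $\mathcal R$ and the agents in $S$ form a closed loop by themselves. Let $x^0(t)$ be the solution from the zero state, and let $\Phi(t)x_0$ be unobserved by $S$. Then $x^0(t)+\Phi(t)x_0$, with unchanged inputs in $S$, solves this smaller loop from $x_0$. By uniqueness, it agrees modulo $\mathcal R$ with the solution from $x_0$. Both solutions tend to zero, so $\Phi(t)x_0\to0$ modulo $\mathcal R$.

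(ii)$\Rightarrow$(iii). Take the assignment from Lemma~\ref{periodic}. Let $\mathbf H_i$ be the operator of the protocol of agent $i$ started at time zero, and write $u_i=\mathbf H_iy_i+v_i$. Put $\|z\|_r^2=\int e^{t/r}|z(t)|^2dt$.

The state $x((m+1)T)$ equals $Mx(mT)$ plus a bounded linear function of $v$ on that period. Within the period, $\sup|x|$ and the $L_2$ norm of $z$ are bounded linearly by $|x(mT)|$ and the $L_2$ norm of $v$. Choose $r_1\ge1$ so that $e^{T/(2r_1)}M$ has spectral radius less than one. Summing the resulting geometric series gives a constant $g$ such that, for all $r\ge r_1$,
\begin{equation}\label{wg}
\sup_t e^{t/(2r)}|x(t)|+\|z\|_r\le g\big(|x(0)|+\|v\|_r\big).
\end{equation}

Consider a trajectory as in Definition~\ref{tol}, with $r\ge r_0=\max\{r_1,|x(0)|^2\}$. By linearity and causality,
\[
v_i=\mathbf 1_{[0,s_i)}u_i-\mathbf H_i\big(\mathbf 1_{[0,s_i)}y_i\big).
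\]
Since $c_i\le r$ before $s_i$, \eqref{expc} gives $\|\mathbf 1_{[0,s_i)}z_i\|_r^2\le r$. The operator $\mathbf H_i$ has memory at most $T$, so it is bounded in $\|\cdot\|_r$ uniformly in $r\ge1$. It follows from \eqref{wg} that
\begin{equation}\label{dec}
\|z\|_r^2\le g'r,\qquad |x(t)|^2\le g'r\,e^{-t/r},
\end{equation}
with $g'$ independent of $r$. In \eqref{expc}, the initial value and the times at which $c_i\le r$ together contribute at most $r$. The remaining times contribute at most $\|z_i\|_r^2$. Hence the assignment is tolerant with $\gamma(r)=(1+g')r$.

As in the proof of Theorem~\ref{main}, Lemma~\ref{barrier} applies at some suitable level $k$, for labeled schedules and almost surely for random ones. Between two consecutive integer times, the output of a running protocol is fixed in advance, and a newly started protocol outputs zero. With finitely many changes of level, the solution is therefore unique and exists for all time. Now \eqref{dec} with $r=R_k$ gives exponential convergence.

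(iii)$\Rightarrow$(i). The preceding observation on the outputs also shows that the protocols of Algorithm~\ref{alg2} are well-posed.
\end{IEEEproof}

\begin{remark}
The equivalence of (i) and (ii) is known in substance from the theory of decentralized control, where it is expressed through quotient fixed modes \cite{AM,KO,GA}. Signaling through the plant, as in Lemma~\ref{periodic}, goes back to \cite{KHY}. The new part is (iii), which is a decentralized counterpart of the theorem of \cite{Mar}.
\end{remark}

We now return to consensus. Let $a_{ij}\ge0$ be the weights of a directed graph, where $a_{ij}>0$ means that agent $i$ receives from agent $j$, and let $\mathcal L$ be its Laplacian matrix. If the graph has a directed spanning tree, then zero is a simple eigenvalue of $\mathcal L$, its eigenvector has equal entries, and the other eigenvalues have positive real parts \cite[Lemma~1]{CL}.

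\begin{corollary}\label{cons}
Consider agents
\[
\dot x_i=A_0x_i+B_{0i}u_i,\qquad y_i=C_0\sum_{j=1}^Na_{ij}(x_i-x_j),
\]
in continuous or discrete time. Suppose that each $(A_0,B_{0i})$ is stabilizable, $(A_0,C_0)$ is detectable, and the graph has a directed spanning tree. Then Algorithm~\ref{alg2} gives $x_i-x_j\to0$ exponentially (almost surely, for random schedules), without messages and without knowledge of the matrices or the graph.
\end{corollary}

\begin{IEEEproof}
We verify (D) for the state modulo the subspace $x_1=\dots=x_N$. This is immediate if $A_0$ is stable. Otherwise, the reachable subspace of $(A_0,B_{0j})$ contains all modes that are not stable, and by detectability $C_0$ does not vanish on it. Thus $a_{ij}>0$ implies $j\to i$.

For $S=\emptyset$, (D) follows from stabilizability. A nonempty closed set $S$ contains a root $o$ and the paths from $o$ to the members of $S$. Along a free motion unobserved by $S$, the property of the Laplacian matrix gives $C_0x_i=C_0x_o$ for $i\in S$. Hence $x_i-x_o\to0$ for $i\in S$ by detectability. For $i\notin S$, the free motion $x_i-x_o$ tends to zero modulo the reachable subspace of $(A_0,B_{0i})$ by stabilizability. This proves (D).
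\end{IEEEproof}

\subsection{Event-Triggered Protocols}

In this subsection, we apply Lemma~\ref{barrier} to the agents $\dot x_i=Ax_i+Bu_i$ of \cite{CL}, where $(A,B)$ now denotes a known stabilizable agent model. Let $P>0$ solve
\[
PA+A^\top P-PBB^\top P+I=0,
\]
and put $K=-B^\top P$. Agent $i$ broadcasts its state at the instants $0=t_0^i<t_1^i<\cdots$. Define $\tilde x_i(0)=x_i(0)$ and $\tilde x_i(t)=e^{A(t-t_l^i)}x_i(t_l^i)$ for $t\in(t_l^i,t_{l+1}^i]$. The agent observes
\[
e_i=\tilde x_i-x_i,\qquad \tilde\xi_i=\sum_{j=1}^Na_{ij}(\tilde x_i-\tilde x_j).
\]

It begins at level $1$ with $c_i(0)=0$, and enters level $k\ge2$ when $c_i$ reaches $R_k=(k!)^5$. At level $k$ it uses
\begin{equation}\label{et}
\begin{aligned}
u_i&=kK\tilde\xi_i,\qquad \dot c_i=|\tilde\xi_i|^2+|e_i|^2+|u_i|^2,\\
f_i(t)&=\int_{t_l^i}^t\big(|e_i|^2-k^{-4}|\tilde\xi_i|^2-\mu e^{-\nu s}\big)\,ds,
\end{aligned}
\end{equation}
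where $\mu,\nu>0$ are arbitrary. It broadcasts on entering a level, and at the first time $t>t_l^i$ with $f_i(t)\ge0$. The function $f_i$ is a mixed triggering function as in \cite{CL}, in the integral form of \cite{MGM}.

\begin{theorem}\label{event}
Suppose that $(A,B)$ is stabilizable and that the graph is fixed and has a directed spanning tree. Under \eqref{et}, we have $x_i-x_j\to0$, the gains are eventually constant, and the inter-event times have a positive lower bound on $[0,\infty)$. This bound may depend on the graph and the initial state.
\end{theorem}

\begin{IEEEproof}
Let $\xi=(\mathcal L\otimes I)x$, so that $\tilde\xi=\xi+(\mathcal L\otimes I)e$. The matrix $-\mathcal L$ is Hurwitz on the range of $\mathcal L$. Hence there are $\lambda>0$ and a symmetric $Q$ such that $Q>0$ and $Q\mathcal L+\mathcal L^\top Q\ge\lambda Q$ as quadratic forms on that range. Fix $k\ge1/\lambda$ and write $u=k(I\otimes K)\xi+v$. For $V=\xi^\top(Q\otimes P)\xi$, the Riccati equation gives
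\[
\dot V\le-\xi^\top(Q\otimes I)\xi+2\xi^\top(Q\mathcal L\otimes PB)v .
\]
Consequently $\|\xi\|^2\le C(|\xi(0)|^2+\|v\|^2)$ on every finite interval. Here and below, $C$ denotes constants independent of $k$ and $r$.

Consider late starts of level $k$ as in Definition~\ref{tol}, with $r\ge r_0=1+|\xi(0)|^2$. We have
\[
v_i=kK(\tilde\xi_i-\xi_i)+\mathbf 1_{[0,s_i)}(u_i-kK\tilde\xi_i),
\]
so that $\|v\|^2\le Ck^2(r+\|e\|^2)$. Since $f_i\le0$ after $s_i$, we also have
\[
\|e\|^2\le Nr+N\mu/\nu+k^{-4}\|\tilde\xi\|^2 .
\]
Combining these estimates yields
\[
\|\tilde\xi\|^2\le Ck^2r+Ck^{-2}\|\tilde\xi\|^2 .
\]
For large $k$, it follows that $\|\tilde\xi\|^2\le Ck^2r$ and $c_i\le Ck^4r$. As $R_{k+1}/R_k=(k+1)^5$, Lemma~\ref{barrier} applies at all sufficiently large levels.

Let $b=1+e^{\|A\|}\|BK\|$, with spectral norms. Since $\dot e_i=Ae_i-Bu_i$ and $e_i$ is reset at each event, at level $k$ we have $|e_i(t)|\le kb\int_{t_l^i}^t|\tilde\xi_i|\,ds$ for $t-t_l^i\le1$. By the Cauchy--Schwarz inequality,
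\[
\int_{t_l^i}^t|e_i|^2ds\le k^2b^2(t-t_l^i)^2\int_{t_l^i}^t|\tilde\xi_i|^2ds .
\]
Thus $f_i(t)<0$ for $0<t-t_l^i\le1/(bk^3)$. Only finitely many inter-event intervals are ended by a change of level, so all of them have a common positive lower bound, and the solution exists for all time.

The costs are bounded, so $\xi$ and $u$ are square integrable, and hence so is $\dot\xi$. Therefore $\xi\to0$, which gives consensus.
\end{IEEEproof}

\begin{remark}
In \cite{CL}, the graph (or the subgraph of followers) is undirected, and the lower bound on the inter-event times decays to zero. Other designs for directed graphs appear in \cite{LSTK,CLLD}. The purpose of Theorem~\ref{event} is to show that such a result needs only an estimate for a \emph{fixed common} gain. No Lyapunov function for the adaptive system is required.
\end{remark}

\section{Examples}\label{s5}

The following examples show that the main restrictions in our results cannot simply be removed.

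\begin{example}[Without robustness, the size can be indispensable]
Time is discrete. Let $\chi:\mathbf R\to[0,1]$ be even and Lipschitz, with $\chi=0$ on $[0,1/2]$ and $\chi=1$ on $[1,\infty)$. Agent $1$ observes $(p,s)\in\mathbf R^2$ and applies $u$. When it is alone, the dynamics are $p^+=p/2$ and $s^+=u$, and $u=0$ is stabilizing. When a second agent with state $x$ and no actuator is present, they are
\begin{align*}
p^+&=p/2,\qquad s^+=\chi(2px)\,u,\\
x^+&=\big[\tfrac12+\tfrac32\chi(px)(1-\chi(2s))\big]x .
\end{align*}
Note that $q=|px|$ satisfies $q/4\le q^+\le q$.

The second network is globally asymptotically stabilized by $u=|p|+2\min\{|s|,1\}$. Indeed, if $q\ge1/2$ held forever, then $s$ would become positive and at least double until $s\ge1$, and it would remain at least $1$. This would force $q^+=q/4$, a contradiction. Once $q<1/2$, the next value is below $1/8$, and from then on the dynamics are $(p,s,x)^+=(p/2,0,x/2)$. They also have this form near the origin.

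No protocol gives convergence on both networks. Take one that does so on the first network from $(p,s)=(1,0)$, and choose $T$ with $|s(t)|\le1/4$ for $t\ge T$. Run it on the second network from $(1,0,4^T)$. Then $q\ge1$ up to time $T$, so agent $1$ has the same observations as when it is alone. By induction, after time $T$ the observations still agree, $q$ is constant, and $x$ doubles at every step. For a randomized protocol that converges almost surely on the first network, a large $T$ gives divergence with probability arbitrarily close to one.

Thus global asymptotic stability of each design is not enough, even for two networks.
\end{example}

\begin{example}[Symmetry breaking is necessary]
Let $\dot x=x+u_1-u_2$ and $y_1=y_2=x$. The choice $u_1=-2y_1$, $u_2=0$ is stabilizing. Identical deterministic protocols give $u_1=u_2$, and hence $x(t)=e^tx(0)$. The labels or random numbers in Theorem~\ref{linear} therefore cannot be omitted.
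\end{example}

\begin{example}[Linear gains cannot be retained exactly]
Consider two agents $\dot x_i=x_i+u_i$ with observations $y_i=a_{ij}(x_i-x_j)+w_i$, $j\ne i$, where $w_i\in L_2$ and $a_{12}+a_{21}>0$. Use the cost \eqref{l2}, and put $\delta=x_1-x_2$. If the integer $\theta$ satisfies $\theta(a_{12}+a_{21})>1$, then Lemma~\ref{finite} shows that $u_i=-\theta y_i$ is tolerant with a linear gain and $r_0=1+\delta(0)^2+\|w\|^2$.

Suppose that deterministic protocols independent of the weights guaranteed $c_i\le Cr_0$, with $C$ depending on the weights. When $a_{ij}=0$, the observation $y_i=w_i$ is arbitrary. By causality, there is then $g>0$ such that both protocols satisfy $\|u_i\|\le g(1+\|y_i\|)$ on every interval $[0,t]$. Now take $a_{12}=a_{21}=1/(4g)$ and $w=0$. Then $\|u_1-u_2\|\le2g+\|\delta\|/2$, and integrating $\delta\dot\delta$ gives
\[
\delta(t)^2\ge\delta(0)^2+\|\delta\|^2-4g\|\delta\|\ge\delta(0)^2-4g^2 .
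\]
For $|\delta(0)|>2g$ the costs are unbounded, a contradiction. Hence no construction achieves the bound of Theorem~\ref{gain} with a bounded $\phi$ in general.
\end{example}

\section{Conclusion}\label{s6}

We have shown that countably many designs that tolerate late starts, with gains from a countable list, can be merged into one fully distributed protocol that sends no additional messages. For linear time-invariant networks with a common clock and distinct labels or private random numbers, one model-free local controller gives convergence whenever decentralized stabilization is possible. Without robustness, even the number of agents can be indispensable.

Our results concern convergence along each trajectory. They do not assert Lyapunov stability of the adaptive closed loop, and Theorems~\ref{iss}--\ref{event} do not treat persistent disturbances. It remains open whether one model-free protocol can combine the conclusion of Theorem~\ref{linear} with boundedness under all bounded disturbances.

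\end{document}
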